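# On the Complexity of Approximating Choquet Integrals in Possibilistic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a possibilistic Choquet integral over the strategies of a decision tree is known to be NP-hard, for both the necessity-based integral $Ch_N$ and the possibility-based integral $Ch_\Pi$. This paper determines how the running time depends on the accuracy required. Let $n$ be the size of the tree and $R$ the ratio of its largest utility to its smallest positive one. For both criteria, a strategy within a factor $1+\varepsilon$ of the optimum can be found in time $O(R^{O(1/\varepsilon)}n\log R)$. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor: for every $\varepsilon$ in the case of $Ch_N$, and for small $\varepsilon$ in the case of $Ch_\Pi$. The paper also separates the two criteria. With $k$ levels of utility or of possibility, $Ch_\Pi$ can be optimized exactly in time $O(3^kn)$, whereas $Ch_N$ is W[1]-hard.

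## 1 Introduction

A decision tree describes a sequential problem explicitly, yet it may have exponentially many strategies. The difficulty of selecting one depends on the decision criterion. When uncertainty is possibilistic and utility is ordinal, dynamic programming optimizes the optimistic and pessimistic qualitative utilities [9]. When utility is numerical, the natural criteria are the Choquet integrals with respect to a necessity measure ($Ch_N$) or a possibility measure ($Ch_\Pi$) [6, 16].

Fargier, Ben Amor and Guezguez [7] showed that dynamic programming fails for these two integrals, and that both decision problems are NP-complete. Their journal article [1] adds a branch and bound algorithm. Intractability is also known for rank-dependent utility [12] and for multiple priors [8]. To our knowledge, NP-completeness has remained the strongest general result on the two possibilistic integrals. It does not say whether a nearly optimal strategy can be found quickly, and it does not distinguish between the criteria.

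Our main result is a tight trade-off between time and accuracy (Propositions 4 and 8). If the positive utilities lie within a factor $R$ of each other, then the time needed to reach ratio $1+\varepsilon$ is
$$2^{\Theta((\log R)/\varepsilon)},$$
up to a polynomial in the size of the tree. The upper bound is unconditional and holds for both criteria. The lower bound assumes the Exponential Time Hypothesis (ETH). It covers small $\varepsilon$ for $Ch_\Pi$. For $Ch_N$ it covers all $\varepsilon$, including ratios that grow with the instance.

Two consequences follow. An additive error $\varepsilon$ on a unit utility scale costs $2^{\Theta(1/\varepsilon)}$. The best ratio that polynomial time can guarantee for $Ch_N$ is $1+\Theta(\log R/\log n)$. We also show that $Ch_\Pi$ is the easier criterion in two respects: it is fixed-parameter tractable in the number of levels of either scale, and it admits the ratio $1+\log n$ whatever the value of $R$.

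Section 2 recalls the criteria and the complexity results that we use. Section 3 describes the trees and their strategies. Section 4 gives the algorithms and the lower bounds, and Section 5 carries them over to product-based conditioning.

## 2 Background

### 2.1 Possibilistic Choquet integrals

A *possibilistic lottery* $L=\langle\lambda_1/u_1,\dots,\lambda_k/u_k\rangle$ assigns degrees $\lambda_i\in[0,1]$, with $\max_i\lambda_i=1$, to utilities $0\le u_1<\dots<u_k$. With $\max\emptyset=0$, the possibility and the necessity of obtaining at least $x$ are
$$\Pi(L\ge x)=\max_{u_i\ge x}\lambda_i,\qquad N(L\ge x)=1-\max_{u_i<x}\lambda_i .$$
For $\mu\in\{N,\Pi\}$, and with $u_0=0$, the Choquet integral is
$$Ch_\mu(L)=\sum_{i=1}^k(u_i-u_{i-1})\,\mu(L\ge u_i)=\int_0^\infty\mu(L\ge x)\,dx. \qquad (1)$$
Both integrals are nondecreasing in the utilities and commute with increasing affine changes of the utility scale.

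### 2.2 Complexity assumptions

We use ETH in its randomized form: there is $\sigma\in(0,1]$ such that no bounded-error algorithm decides 3-SAT on $m$ clauses in time $O(2^{\sigma m})$. By the sparsification lemma [11], counting clauses or variables gives the same hypothesis. We also use three published results.

- Deciding whether a graph on $Q$ vertices has a clique of size $t$ is W[1]-hard [5]. Under ETH it cannot be done in time $f(t)Q^{o(t)}$ for any computable $f$ [4].
- For every $\eta>0$, it is NP-hard to approximate the independence number of a graph on $M$ vertices within $M^{1-\eta}$ [17].
- For every $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $7/8+\eta$ of the clauses can be satisfied [10].

Throughout, $\log$ is the logarithm in base 2.

## 3 Possibilistic decision trees

We use the model of [7]. A tree $\mathcal T$ has decision nodes, chance nodes and leaves, and its root is a decision node. The children of a decision node are chance nodes, called its *actions*. The children of a chance node are leaves or decision nodes. The edges leading to them carry rational possibility degrees whose maximum is 1. Each leaf $\ell$ has a rational utility $u(\ell)\ge0$. We write $p(\ell)$ for the minimum of the degrees on the path to $\ell$, and $q(\ell)=1-p(\ell)$.

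A *strategy* $\delta$ chooses one action at every decision node that it reaches. Let $\Lambda(\delta)$ be the set of leaves that it reaches. The lottery of $\delta$ gives each utility the largest $p(\ell)$ among the leaves of $\Lambda(\delta)$ with that utility. By (1), $Ch_\mu(\delta)$ is the integral over $x>0$ of a nonincreasing step function, the *profile* of $\delta$:
$$F_\delta(x)=\begin{cases}\max\{p(\ell):\ell\in\Lambda(\delta),\ u(\ell)\ge x\}&\text{if }\mu=\Pi,\\ \min\{q(\ell):\ell\in\Lambda(\delta),\ u(\ell)<x\}&\text{if }\mu=N,\end{cases}\qquad(2)$$
where $\min\emptyset=1$. We write $OPT=\max_\delta Ch_\mu(\delta)$ and use the following parameters.

- $n$ is the number of edges, and $|\mathcal T|$ is the length of the binary encoding of the tree.
- The *horizon* is the largest number of decision nodes on a path from the root.
- The *range* $R$ is the ratio of the largest utility to the smallest positive one, or 2 if this ratio is smaller. We leave aside the trivial case where all utilities are zero.
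- $k_u$ and $k_p$ are the numbers of distinct values of $u(\ell)$ and of $p(\ell)$, and $k=\min(k_u,k_p)$.

Our upper bounds count arithmetic operations and comparisons. All numbers computed have length polynomial in $|\mathcal T|$ and $1/\varepsilon$. Apart from the shape of the tree, the algorithms use only the pairs $(u(\ell),p(\ell))$ and the fact that every strategy reaches a leaf with $p(\ell)=1$. We may therefore round these pairs directly, as long as $p=1$ is preserved.

The hard instances follow one convention. Every edge entering a decision node has degree 1. An action that *reaches* a given list of leaves is a chance node whose children are copies of those leaves, together with one *neutral* leaf of degree 1 that ensures normalization. For $Ch_N$ the neutral leaves carry the largest utility of the construction. By (2), their only effect is to make the profile vanish beyond that utility.

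## 4 On the complexity of optimizing possibilistic Choquet integrals

Besides exact optimization, we study the following problem for $\mu\in\{N,\Pi\}$.

[DT-APX-$Ch_\mu$] (Approximate strategy optimization)
INSTANCE: A possibilistic decision tree $\mathcal T$ and a rational $\varepsilon>0$.
TASK: Find a strategy $\delta$ such that $Ch_\mu(\delta)\ge OPT/(1+\varepsilon)$.

### 4.1 Exact optimization on small scales

We begin with two exact algorithms, which the approximation scheme will call. Both are polynomial as soon as one of the two scales has a bounded number of levels.

**Proposition 1.** *A strategy optimal for $Ch_\Pi$ can be computed in time $O(3^kn)$.*

*Proof.* By (2), $Ch_\Pi(\delta)$ is the area of the union of the rectangles $(0,u(\ell)]\times(0,p(\ell)]$ for $\ell\in\Lambda(\delta)$. Cut this region into $k$ strips, either vertically at the utilities or horizontally at the degrees. Let $g_i(\ell)$ be the area of the rectangle of $\ell$ inside strip $i$. Within a strip the pieces are nested, so
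$$Ch_\Pi(\delta)=\sum_{i=1}^k\max_{\ell\in\Lambda(\delta)}g_i(\ell).$$

For a node $X$ and $J\subseteq\{1,\dots,k\}$, let $H(X,J)$ be the maximum of this sum, restricted to $i\in J$, over the sub-strategies rooted at $X$. At a leaf it equals $\sum_{i\in J}g_i(X)$. At a decision node it is the maximum of $H(Y,J)$ over the children $Y$.

At a chance node, each of the maxima is attained below some child, and the children's sub-strategies are chosen independently. Hence $H(X,J)$ is the maximum of $\sum_YH(Y,J_Y)$ over the partitions $(J_Y)$ of $J$ among the children. Merging the children one at a time costs $O(3^k)$ per child. The recorded maximizers give an optimal strategy. ∎

**Proposition 2.** *A strategy optimal for $Ch_N$ can be computed in time $O\big(\binom{k_u+k_p}{k_u}n\big)$. The binomial coefficient is at most $\min\{2^{k_u+k_p},(n+1)^k\}$.*

*Proof.* Let $u_1<\dots<u_{k_u}$ be the utilities and $u_0=0$. A profile is nonincreasing and vanishes beyond $u_{k_u}$. On each interval $(u_{i-1},u_i]$ it is constant, and equal to 1 or to some $q(\ell)$. There are at most $\binom{k_u+k_p}{k_u}$ functions $G$ of this form.

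Given $G$, call a leaf $\ell$ *bad* if $q(\ell)<G(x)$ for some $x>u(\ell)$. By (2), $F_\delta\ge G$ holds exactly when $\delta$ reaches no bad leaf. One backward pass decides whether such a strategy exists: a decision node needs one successful child, and a chance node needs all its children to succeed.

Among the successful functions, take one of largest integral and return its strategy. The profile of an optimal strategy is successful, so the strategy returned is optimal. ∎

For $Ch_N$, the parameter $k$ cannot be removed from the exponent of $n$.

**Proposition 3.** *At horizon 2, optimizing $Ch_N$ is W[1]-hard for the parameter $k_u$, and also for the parameter $k_p$. Under ETH it cannot be done in time $f(k)|\mathcal T|^{o(k)}$ for any computable $f$.*

*Proof.* Take a graph on $\{1,\dots,Q\}$ with at least one edge, and let $t\ge2$. For $1\le e\le2t$ and $0\le z\le Q$, let $c(e,z)$ be a leaf with
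$$u=\frac{e-1}{2t},\qquad q=\frac{2t-e+z/Q}{2t}.$$
Neutral leaves have utility 1. The root has a single action, which leads to a decision node $D_{ij}$ for each $1\le i<j\le t$. For each ordered pair $(v,v')$ of adjacent vertices, $D_{ij}$ has an action reaching
$$c(2i-1,v),\quad c(2i,Q-v),\quad c(2j-1,v'),\quad c(2j,Q-v').$$
We say that this action proposes $v$ for $i$ and $v'$ for $j$.

Let $z_e$ be the least $z$ such that $\delta$ reaches $c(e,z)$. On $(\frac{e-1}{2t},\frac e{2t}]$ the profile equals $(2t-e+z_e/Q)/(2t)$. Hence $Ch_N(\delta)$ is an increasing affine function of $\sum_ez_e$. Now $z_{2i-1}+z_{2i}\le Q$, with equality exactly when all proposals for $i$ agree. So $\sum_ez_e=tQ$ is attainable if and only if the graph has a clique of size $t$. The tree has polynomial size and $k_u=2t+1$.

For the other parameter, observe that $Ch_N(\delta)$ is the area of
$$\{(x,y)\in(0,1]^2:\ x\le u(\ell)\text{ or }y\le q(\ell)\text{ for every non-neutral }\ell\in\Lambda(\delta)\}.$$
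Exchanging $u$ and $q$ on the non-neutral leaves preserves this area and gives $k_p\le2t$. The results on cliques in Section 2.2 complete the proof. ∎

### 4.2 An approximation scheme ($Ch_N$, $Ch_\Pi$)

For small $\varepsilon$ we shrink the scales by geometric rounding, as is usual for Pareto curves [15]. For large $\varepsilon$ we split the instance and keep its best part, a standard device in exponential-time approximation [2].

**Proposition 4.** *There is an absolute constant $C$ such that, for both criteria and every $\varepsilon>0$, DT-APX-$Ch_\mu$ can be solved in time $O(R^{C/\varepsilon}\,n\log R)$.*

*Proof.* Rescale so that the positive utilities lie in $[1,R]$. None of the modifications below increases the value of a strategy. It therefore suffices to bound the optimum of the modified tree from below.

*Case $\varepsilon\le1$.* Put $\eta=1/\lceil6/\varepsilon\rceil$ and round each positive utility down to a power of $1+\eta$. The new optimum satisfies $OPT'\ge OPT/(1+\eta)$, and now $k_u=O((\log R)/\varepsilon)$. For $Ch_\Pi$, Proposition 1 concludes.

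For $Ch_N$ the degrees must be rounded too. Compute $V=\max_\delta F_\delta(1)$ by a backward pass. A leaf receives $q(\ell)$ if $u(\ell)=0$, and 1 otherwise. Chance nodes take minima and decision nodes take maxima. Every profile is constant on $(0,1]$ and nonincreasing. Hence $F_\delta\le V$ for all $\delta$, and $OPT'\ge V$.

If $V=0$, all strategies are optimal. Otherwise, round each $q(\ell)$ down to the grid
$$\{i\eta V/R:\ 0\le i\le1/\eta\}\ \cup\ \{(1+\eta)^iV/R:\ 1\le(1+\eta)^i\le R\},$$
where $i$ is an integer. The grid has $O((\log R)/\varepsilon)$ points. Rounding is monotone and sends each $y\in[0,V]$ to at least $(1-\eta)y-\eta V/R$. The new profile of $\delta$ is therefore at least $(1-\eta)F_\delta-\eta V/R$. Integrating over $(0,R]$, we find that the new optimum is at least
$$(1-\eta)OPT'-\eta V\ \ge\ (1-2\eta)OPT'\ \ge\ (1-3\eta)OPT\ \ge\ \frac{OPT}{1+\varepsilon}.$$
Since $k_u+k_p=O((\log R)/\varepsilon)$, Proposition 2 concludes.

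*Case $\varepsilon>1$.* Put $b=\lceil\log R\rceil$, $r=\min\{b,\lfloor(1+\varepsilon)/2\rfloor\}$ and $B=2^{\lceil b/r\rceil}$. For $0\le i<r$, form $\mathcal T_i$ by replacing each utility $u$ with $\min(u,B^{i+1})$ if $u\ge B^i$, and with 0 otherwise. This tree has range at most $B$.

The profiles in $\mathcal T_i$ agree with the original ones on $[B^i,B^{i+1}]$, and also on $(0,1]$ when $i=0$. These intervals cover $(0,R]$, so some $\mathcal T_i$ has optimum at least $OPT/r$. Solve each $\mathcal T_i$ within a factor 2 by the first case, and keep the strategy with the best computed value. The ratio is $2r\le1+\varepsilon$. The time is $rB^{O(1)}n$, where $r\le b\le2\log R$ and $\log B\le2+4b/\varepsilon$. ∎

**Corollary 1.** *For both criteria:*

1. *On every tree, an additive error of at most $\varepsilon(u_{\max}-u_{\min})$ can be achieved in time $2^{O(1/\varepsilon)}n$, for $0<\varepsilon\le1$.*
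2. *For every fixed $\gamma>0$, the ratio $1+\gamma\log R/\log n$ can be achieved in polynomial time.*

*Proof.* For 1, map the utilities affinely onto $[1,2]$ and apply Proposition 4 with $R=2$ and accuracy $\varepsilon/2$. For 2, take a rational $\varepsilon$ between $\frac\gamma2\log R/\log n$ and $\gamma\log R/\log n$. ∎

### 4.3 Hard instances for small ratios ($Ch_N$, $Ch_\Pi$)

We first show that both integrals can count. Consider a nonempty list of nonempty families of subsets of $\{1,\dots,M\}$. A *selection* picks one set from each family, and it *marks* the elements of the sets picked.

**Proposition 5.** *Let $\theta>1$ be rational and $\tau=1-1/\theta$. For either criterion, one can build in polynomial time a tree of horizon 2, with utilities in $[1,\theta^M]$, whose strategies are the selections and satisfy*
$$Ch_\mu(\delta)=1+M\tau-\tau^2z(\delta).\qquad(3)$$
*Here $z(\delta)$ counts the marked elements if $\mu=N$, and the unmarked elements if $\mu=\Pi$.*

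*Proof.* The root has a single action. It leads to one decision node per family and to one *permanent* leaf per element $e$. The node of a family has one action per set, reaching the *mark* leaves of the elements of that set. The leaves are labelled as follows.

| | permanent leaf of $e$ | mark leaf of $e$ | neutral leaf |
|---|---|---|---|
| $Ch_\Pi$ | $u=\theta^e,\ p=\theta^{-e-1}$ | $u=\theta^e,\ p=\theta^{-e}$ | $u=1$ |
| $Ch_N$ | $u=\theta^{e-1},\ q=\theta^{-e}$ | $u=\theta^{e-1},\ q=\theta^{-e-1}$ | $u=\theta^M$ |

By (2), the profile is 1 on $(0,1]$ and 0 beyond $\theta^M$. On $(\theta^{e-1},\theta^e]$ it equals $\theta^{-e-1}$ if $z(\delta)$ counts $e$, and $\theta^{-e}$ otherwise. This interval has length $\tau\theta^e$, so it contributes $\tau-\tau^2$ in the first case and $\tau$ in the second. ∎

Our two main reductions view 3-SAT as a system of equality tests, and check the equalities through an error-correcting code. We take this view from Karthik, Laekhanukit and Manurangsi [13].

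Let $\varphi$ be a 3-CNF formula with $m$ clauses, and let $2\le t\le m$. Split the clauses into $t$ groups of at most $\lceil m/t\rceil$ clauses, and put
$$w=3\lceil m/t\rceil\le6m/t.$$
Let $A_i$ be the set of assignments to the variables of group $i$ that satisfy this group, so that $|A_i|\le2^w$. We regard the sets $A_i$ as disjoint. We assume them nonempty, since otherwise $\varphi$ is plainly unsatisfiable.

For $a\in A_i$ and $j\ne i$, let $a[j]\in\{0,1\}^w$ list the values that $a$ gives to the variables shared by groups $i$ and $j$, in a fixed order and padded with zeros. Then $\varphi$ is satisfiable if and only if there are $a_1\in A_1,\dots,a_t\in A_t$ with
$$a_i[j]=a_j[i]\quad\text{for all }i<j.\qquad(4)$$

**Proposition 6.** *Let $b\ge1$ be an integer and let*
$$0<\varepsilon\le\min\Big\{\frac b{1024\,wt^4},\ \frac1{64\,t^2}\Big\}.$$
*For either criterion, one can build in time $2^{O(w)}t^{O(1)}$ a number $W$ and a tree of horizon 2, with utilities in $[1,2^b]$, such that $OPT=W$ if $\varphi$ is satisfiable and $OPT<W/(1+\varepsilon)$ otherwise.*

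*Proof.* By Hoeffding's inequality, a Hamming ball of radius $2w$ covers at most a fraction $\exp(-w)$ of $\{0,1\}^{8w}$. A greedy search therefore finds, in time $2^{O(w)}$, a code $E:\{0,1\}^w\to\{0,1\}^{8w}$ of minimum distance at least $2w$.

The elements are the tuples $(i,j,r,\beta)$ with $1\le i<j\le t$, $1\le r\le8w$ and $\beta\in\{0,1\}$. Their number $M=8wt(t-1)$ is at most $8wt^2$. Family $i$ has one set for each assignment in $A_i$. For all $i<j$ and all $r$:

- the set of $a\in A_i$ contains $(i,j,r,E(a[j])_r)$;
- the set of $a\in A_j$ contains $(i,j,r,E(a[i])_r)$ if $\mu=N$, and $(i,j,r,1-E(a[i])_r)$ if $\mu=\Pi$.

For a selection $(a_1,\dots,a_t)$, let $\Delta$ be the sum over $i<j$ of the Hamming distances between $E(a_i[j])$ and $E(a_j[i])$. Then $z=M/2+\Delta$ if $\mu=N$, and $z=\Delta$ if $\mu=\Pi$. Moreover, $\Delta=0$ when (4) holds, and $\Delta\ge2w$ when it fails.

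Apply Proposition 5 with $b'=\min(b,2M)$ and $\theta=1+b'/(2M)\le2$. We have
$$\theta^M\le\exp(b'/2)\le2^b,\qquad \frac{b'}{4M}\le\tau\le\frac{b'}{2M}.$$
By (3), a strategy has value $W-\tau^2\Delta$, where $W$ is an explicit number with $1\le W\le1+M\tau<2b'$. If $\varphi$ is satisfiable, then $OPT=W$. Otherwise,
$$\frac{W-OPT}W\ \ge\ \frac{2w\tau^2}W\ >\ \frac{wb'}{16M^2}\ \ge\ \min\Big\{\frac b{1024\,wt^4},\frac1{64\,t^2}\Big\}\ \ge\ \varepsilon.$$
Thus $OPT<(1-\varepsilon)W<W/(1+\varepsilon)$. ∎

These two propositions already strengthen the NP-hardness result of [7] without any further assumption.

**Corollary 2.** *Unless P = NP, the following hold at horizon 2 for every $\eta\in(0,1)$.*

1. *Neither criterion has a fully polynomial approximation scheme, even with utilities in $[1,2]$.*
2. *No polynomial-time algorithm achieves ratio $(\log R)^{1-\eta}$ for $Ch_N$, or ratio $8/7-\eta$ for $Ch_\Pi$.*

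*Proof.* For 1, use Proposition 6 with $t=m$, $w=3$, $b=1$ and $\varepsilon=1/(3072m^4)$.

For 2, use Proposition 5 with $\theta=M\ge2$. Then $\log R\le M\log M$, and (3) becomes $1+\tau+\tau^2(M-z)$. This is at least 1 and differs from $M-z$ by at most 2.

For $Ch_N$, take as elements the vertices of a graph, with a family $\{\{v\},\{v'\}\}$ for each edge $vv'$. The maximum of $M-z$ is the independence number. Ratio $(\log R)^{1-\eta}$ would estimate it within $M^{1-\eta/2}$ for large $M$, which is NP-hard [17].

For $Ch_\Pi$, take as elements the clauses of a 3-CNF formula. Each variable gives a family of two sets, namely the clauses satisfied by each of its values. Then $M-z$ is the number of satisfied clauses, and [10] applies. ∎

### 4.4 Hard instances for large ratios ($Ch_N$)

To match Proposition 4 for large $\varepsilon$, we need a gap proportional to $(\log R)/m$. We first force every strategy to use many different assignments when $\varphi$ is unsatisfiable. This step adapts Marx's hashing argument for monotone circuits [14] to the equality tests (4). We then give each assignment a random profile. The minimum of $t$ of these profiles is likely to have a large integral, whereas the minimum of any large set of them has a small one.

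**Proposition 7.** *Let $b\ge1$ be an integer and $K=\sum_i|A_i|$. A randomized algorithm builds, in time $2^{O(w)}(bw)^{O(t^2)}$, a tree of horizon at most 3 with utilities in $[1,2^b]$ such that, for $Ch_N$:*

1. *if $\varphi$ is satisfiable, then $OPT\ge b/(80t)$ with probability at least $4/5$;*
2. *if $\varphi$ is unsatisfiable, then $OPT\le5+\ln K$ with probability at least $4/5$.*

*Proof.* *The shape of the tree.* Choose a prime $P$ with $b^2w<P\le2b^2w$. For $\omega\in\mathbb F_P$ and $y\in\{0,1\}^w$, put $h_\omega(y)=\sum_{r=1}^wy_r\omega^{r-1}$. Two distinct strings have the same image for fewer than $w$ values of $\omega$.

The root has a single action, which leads to a decision node $D_\omega$ for each $\omega\in\mathbb F_P$. The actions of $D_\omega$ are the symmetric arrays $v=(v_{ij})_{i\ne j}$ over $\mathbb F_P$ for which all the sets
$$A_i(\omega,v)=\{a\in A_i:\ h_\omega(a[j])=v_{ij}\text{ for all }j\ne i\}$$
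are nonempty. Action $v$ leads to $t$ decision nodes. The $i$-th of them has one action, labelled $a$, for each $a\in A_i(\omega,v)$. Let $S(\delta)$ be the set of labels of the actions that $\delta$ uses at this last level.

If $a_1,\dots,a_t$ satisfy (4), we can choose $v_{ij}=h_\omega(a_i[j])$ at each $D_\omega$, and then choose the $a_i$. This gives a strategy with $|S(\delta)|=t$. In particular, if some $D_\omega$ has no action, then $\varphi$ is unsatisfiable. In that case we output a trivial tree of value 1.

Conversely, suppose that $|S(\delta)|\le b$. There are fewer than $b^2$ pairs $a\in S(\delta)\cap A_i$, $a'\in S(\delta)\cap A_j$ with $i<j$ and $a[j]\ne a'[i]$. Since $P>b^2w$, some $\omega$ satisfies $h_\omega(a[j])\ne h_\omega(a'[i])$ for all these pairs. The $t$ labels chosen below $D_\omega$ agree with a single symmetric array, so they satisfy (4). Hence
$$\varphi\text{ unsatisfiable}\ \Longrightarrow\ |S(\delta)|>b\text{ for every }\delta.\qquad(5)$$

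*The leaves.* For each label $a$ and each $1\le e\le b$, draw $\zeta_{a,e}$ independently and uniformly from $\{1/b,2/b,\dots,1\}$. Every action labelled $a$ reaches the $b$ leaves
$$u=2^{e-1},\qquad q=2^{-e}\zeta_{a,e}\qquad(1\le e\le b).$$
All occurrences of $a$ use the same numbers. Neutral leaves have utility $2^b$. The tree has at most $P^{O(t^2)}2^w$ edges and its numbers have $O(b)$ bits, which gives the time bound.

For a set $S$ of labels, put
$$\zeta_e(S)=\min_{a\in S}\zeta_{a,e},\qquad \xi_e(S)=\min_{1\le g\le e}2^{e-g}\zeta_g(S).$$
By (2), the profile of $\delta$ is 1 on $(0,1]$ and equals $2^{-e}\xi_e(S(\delta))$ on $(2^{e-1},2^e]$. Therefore
$$Ch_N(\delta)=1+\frac12\sum_{e=1}^b\xi_e(S(\delta)).\qquad(6)$$

*The satisfiable case.* Before the draw, fix a strategy whose set $S$ has $t$ labels. For every $y>0$ we have $\Pr[\zeta_{a,g}<y]\le y$, so
$$\Pr[\xi_e(S)<y]\le t\sum_{g\le e}2^{g-e}y\le2ty.$$
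For $y=1/(20t)$ this is $1/10$. By Markov's inequality, with probability at least $4/5$, at least $b/2$ indices $e$ satisfy $\xi_e(S)\ge1/(20t)$. Then (6) is at least $b/(80t)$.

*The unsatisfiable case.* Fix a set $S$ of exactly $b$ labels. The variables $Z_e=b\,\zeta_e(S)$ are independent and take values in $\{1,\dots,b\}$. For $1\le i\le b$,
$$\Pr[Z_e\ge i]=\Big(1-\frac{i-1}b\Big)^b\le\exp(1-i).$$
Hence $\mathbb E[\exp(Z_e/2)]\le\sum_{i\ge1}\exp(1-i/2)<\exp(2)$. Markov's inequality, applied to $\exp(\sum_eZ_e/2)$, gives
$$\Pr\Big[\sum_e\zeta_e(S)\ge2\ln K+8\Big]\le\exp\big(2b-b(\ln K+4)\big)=K^{-b}\exp(-2b).$$
There are at most $K^b$ such sets $S$. So, with probability at least $1-\exp(-2)>4/5$, all of them satisfy $\sum_e\zeta_e(S)<2\ln K+8$. By (5), every $S(\delta)$ contains one of these sets $S$, and then $\xi_e(S(\delta))\le\zeta_e(S)$ for all $e$. Equation (6) gives $Ch_N(\delta)\le5+\ln K$ for every $\delta$. ∎

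### 4.5 Optimality of the scheme

We state the lower bound so that it covers the different ways in which range and accuracy can vary together. A *regime* is a sequence $(b_s,\varepsilon_s)_{s\ge1}$ of positive integers $b_s$ and positive rationals $\varepsilon_s$ such that
$$b_s/\varepsilon_s\ge s,$$
and such that $b_s$ (in unary) and $\varepsilon_s$ are computable in time polynomial in $s$. An algorithm *for the regime* receives $s$ and a tree of range at most $2^{b_s}$, and must achieve ratio $1+\varepsilon_s$.

Examples are a fixed range, $(1,1/s)$; a fixed accuracy, $(\lceil\varepsilon s\rceil,\varepsilon)$; and a growing ratio, $(s^2,s)$. Whenever $b_s/\varepsilon_s=O(s)$, Proposition 4 gives time $2^{O(s)}|\mathcal T|^{O(1)}$.

**Proposition 8.** *Assume ETH. For every $d\ge1$ there is $c>0$ such that the following hold in every regime.*

1. *No algorithm for $Ch_N$ runs in time $O(2^{cs}|\mathcal T|^d)$, even at horizon at most 3.*
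2. *If $\varepsilon_s\le c$ for all large $s$, then no algorithm for either criterion runs in this time, even at horizon 2.*

*Both statements apply to bounded-error algorithms, and to trees with all utilities in $[1,2^{b_s}]$.*

*Proof.* There is an absolute constant $C_0$ with the following property. For fixed $t$ and for $b$ polynomial in $m$, the constructions of Propositions 6 and 7 take time at most $2^{C_0m/t}\,\mathrm{poly}(m)$. So does the exact evaluation of a strategy in the trees that they produce. Fix $t\ge2$ with $C_0d/t\le\sigma/4$, and put
$$c=\frac\sigma{52000\,t^3}\le\frac1{64\,t^2}.$$

Suppose that the stated algorithm exists. Given $\varphi$ with $m$ clauses, $m$ large, put $s=13000\,t^3m$, $b=b_s$ and $\varepsilon=\varepsilon_s$.

If $\varepsilon\le1/(64t^2)$, we use Proposition 6. It applies because
$$b/\varepsilon\ge s\ge6144\,t^3m\ge1024\,wt^4.$$
A strategy of ratio $1+\varepsilon$ has value at least $W/(1+\varepsilon)$ exactly when $\varphi$ is satisfiable. This case covers both criteria, and it is the only one that arises in statement 2.

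If $\varepsilon>1/(64t^2)$, we use Proposition 7. Since $t\ge2$,
$$1+\varepsilon\le65t^2\varepsilon\le\frac{65t^2b}s\le\frac b{400m}.\qquad(7)$$
If $\varphi$ is satisfiable, then with probability at least $4/5$ every strategy of ratio $1+\varepsilon$ has value at least $\frac b{80t}\cdot\frac{400m}b=5m/t$. If it is not, then with probability at least $4/5$ every strategy has value at most
$$5+\ln K\le5+\ln t+(6\ln2)\,m/t<5m/t.$$

In both cases, evaluating the strategy returned decides $\varphi$ with bounded error. A randomized algorithm is first repeated a constant number of times, and its best answer is kept. As $cs=\sigma m/4$, the total time is $2^{\sigma m/2}\,\mathrm{poly}(m)$. This contradicts ETH. ∎

For fixed $\varepsilon$, Proposition 8 excludes time $O(R^{c/\varepsilon}|\mathcal T|^d)$, provided that $\varepsilon\le c$ in the case of $Ch_\Pi$. With utilities in $[1,2]$, an additive error $\varepsilon$ implies ratio $1+\varepsilon$. The regime $(1,1/s)$ thus shows that the exponent $1/\varepsilon$ in Corollary 1 is optimal. The trees of Proposition 6 have $k\le M+1=O(tm)$, so the same proof excludes time $2^{o(k)}|\mathcal T|^{O(1)}$ in Proposition 1.

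For $Ch_N$, the second part of Corollary 1 is also tight.

**Corollary 3.** *Assume ETH and let $g(n)\to\infty$. No polynomial-time algorithm achieves ratio $1+\log R/(g(n)\log n)$ for $Ch_N$.*

*Proof.* Choose $t$ as above, with $d$ the degree of the running time. Apply Proposition 7 with any $b\ge800m$ that is polynomial in $m$. Duplicate a leaf until $n\ge2^{m/t}$, which changes no value. For large $m$, the promised ratio is at most
$$1+\frac{bt}{g(n)\,m}\le\frac b{400m}.$$
The argument following (7) then contradicts ETH. ∎

### 4.6 Unbounded ranges ($Ch_\Pi$)

Some restriction on $\varepsilon$ is necessary in the lower bound for $Ch_\Pi$, because this criterion admits a ratio independent of $R$. The algorithm is a tree version of the recursive greedy method of Chekuri and Pál [3].

**Proposition 9.** *For $Ch_\Pi$, the ratio $1+\log n$ can be achieved in polynomial time.*

*Proof.* For a set $S$ of leaves, let $f(S)$ be the area of the union of their rectangles, and put $f(A\mid S)=f(A\cup S)-f(S)$. This gain is subadditive in $A$ and nonincreasing in $S$.

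A call on a node $X$ with a set $S$ returns the leaf set $A$ of a sub-strategy rooted at $X$.

- A leaf returns itself.
- A decision node calls each child with $S$ and keeps the answer of largest gain.
- A chance node orders its children $Y_1,\dots,Y_r$ so that $Y_r$ has the most leaves below it. Starting from $S_0=S$, it calls $Y_i$ with $S_{i-1}$, receives $A_i$, and sets $S_i=S_{i-1}\cup A_i$. It returns $\bigcup_iA_i$.

The root is called with $S=\emptyset$, and every node is called once.

Let $\alpha(X)$ be 1 plus the logarithm of the number of leaves in the subtree of $X$. We show by induction that $f(O\mid S)\le\alpha(X)f(A\mid S)$ for the leaf set $O$ of every sub-strategy rooted at $X$. This is immediate at leaves and at decision nodes.

At a chance node, write $O=\bigcup_iO_i$ and $\gamma_i=f(A_i\mid S_{i-1})$. Then
$$f(O\mid S)\le f(S_{r-1}\mid S)+\sum_{i\le r}f(O_i\mid S_{r-1})\le\sum_{i<r}\gamma_i+\sum_{i\le r}\alpha(Y_i)\gamma_i.$$
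For $i<r$, the child $Y_i$ has at most half of the leaves of $X$, so $\alpha(Y_i)+1\le\alpha(X)$. The right-hand side is therefore at most $\alpha(X)\sum_i\gamma_i=\alpha(X)f(A\mid S)$. ∎

## 5 Extension to product-based conditioning

In numerical possibility theory, degrees are multiplied along a path. The degree $p(\ell)$ of a leaf is then a product instead of a minimum, and $k_p$ counts the distinct products. This model is not treated in [7], but it has the same complexity.

**Proposition 10.** *All results of Section 4 hold under product-based conditioning.*

*Proof.* Equation (2) remains valid. The products have polynomial length, and every strategy still reaches a leaf with $p=1$. The algorithms use nothing else. In the hard instances, only the last edge of a path can have a degree other than 1, so products and minima coincide. ∎

## 6 Conclusion

We have refined the NP-completeness of possibilistic Choquet optimization into matching upper and lower bounds, collected in Table 1. Both criteria can be optimized to any fixed additive accuracy with a number of operations linear in the size of the tree. They differ when one scale is small, and when the utilities span many orders of magnitude. In both situations the cautious criterion $Ch_N$ is the harder one.

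Table 1: Complexity of Choquet optimization. Times are given up to polynomial factors, and the new lower bounds assume at most ETH.

| | $Ch_\Pi$ | $Ch_N$ |
|---|---|---|
| Previously known [1, 7] | NP-complete | NP-complete |
| Time for ratio $1+\varepsilon$ | $R^{\Theta(1/\varepsilon)}$ for small $\varepsilon$ | $R^{\Theta(1/\varepsilon)}$ for all $\varepsilon$ |
| Time for additive error $\varepsilon$ | $2^{\Theta(1/\varepsilon)}$ | $2^{\Theta(1/\varepsilon)}$ |
| Ratio in polynomial time | between $8/7$ and $1+\log n$ | $1+\Theta(\log R/\log n)$ |
| Exact time with $k$ levels | $2^{\Theta(k)}$ | $n^{\Theta(k)}$ |

We have not determined the constants in the exponents, nor the best polynomial-time ratio for $Ch_\Pi$ when the range is unbounded. Another question is which of the algorithms extend to compact models such as possibilistic influence diagrams.
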